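# The Total Regret of Learning Naor's Admission Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study admission control in an M/M/1 queue with unknown arrival and service rates, a reward $R$ per customer, and a linear holding cost. Cohen, Subramanian and Zhang (2024) showed that the regret of learning stays bounded in time when the optimal threshold is positive. We determine the size of this bounded regret as $R\to\infty$. The best achievable total regret tends to zero in underload, has order $R^{3/2}\ln R$ at critical load, and has order $\ln^2R\,\ln\ln R$ in overload. In the last two cases we find the leading constant and show that no policy improves on it, except on a set of loads of vanishing measure. One algorithm, with no tuning parameters, attains all three results. It applies Naor's rule with the powers of the traffic intensity replaced by nearly unbiased estimates.

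## 1. Introduction

We work with the model of Naor (1969). Customers reach a single exponential server of rate $\mu$ in a Poisson stream of rate $\lambda$, and a dispatcher admits or rejects each of them. An admitted customer brings a reward $R$ and costs $C$ per unit of time in the system. With known rates, it is optimal to admit exactly when the queue-length is below a threshold $\bar K$.

Cohen, Subramanian and Zhang (2024) compared a dispatcher who must learn the rates with a genie-aided one who knows them. When the optimal threshold is unique and positive, their regret is $O(1)$. Not knowing the rates therefore has a finite total price, and we ask what that price is. Their analysis does not address this. Their algorithm caps the threshold in batch $j$ at $\ln j$ plus a constant, so it needs exponentially many batches, in $\bar K$, before it can use $\bar K$.

**Contributions:** We answer the question for large $R/C$. With $\rho=\lambda/\mu$, the results are as follows.

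| Load | Order of $\bar K$ | Optimal total regret |
|---|---|---|
| $\rho<1$ | $R$ | tends to $0$ |
| $\rho=1+O(R^{-1/2})$ | $\sqrt R$ | an explicit multiple of $\bar K^3\ln\bar K$, with coefficient $\dfrac{C}{18\mu}$ at $\rho=1$ |
| $\rho>1$ | $\ln R$ | $\dfrac{C}{2\ln\rho}\Big(\dfrac1\lambda+\dfrac1\mu\Big)\bar K^2\ln\bar K$ |

The upper bounds hold away from ties between two thresholds. The lower bounds hold for every policy, at all but a vanishing fraction of loads. Some exceptions are unavoidable, since a fixed threshold has zero regret wherever it happens to be optimal.

In overload, an efficient dispatcher should not aim at the best estimate of $\bar K$. Overshooting has a linear cost and undershooting has an exponential one. During most of the learning, measured on a logarithmic time scale, the threshold must exceed $\bar K$ by many standard errors. Removing the bias from the estimates of $\rho^j$ produces exactly the required margin. With plug-in estimates, the same algorithm has regret at least $R^{1-o(1)}$ (Remark 3.1).

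**Related work:** The growth of Naor's threshold in the three regimes is known; see Borgs et al. (2014). Adler, Moharrami and Subramanian (2022) studied learning in a loss system observed at arrivals, and Singh, Shekhar and Subramanian (2026) proved a logarithmic lower bound for that setting. Weber, Bušić and Zhu (2024) bounded the regret of a finite-buffer multi-class queue with known service rate, by a quantity that grows with the horizon. Freund, Lykouris and Weng (2023) argued that long-horizon guarantees hide the early cost of learning, and measured this cost in scheduling problems. Our question is in the same spirit.

Our critical case is related to learning reflecting barriers for diffusions. Pang, Yao and Yin (2026) obtained $O(\log T)$ regret for Brownian reflection control, and Lee (2026) computed the coefficient of $\log T$ for particular band policies in a trading model. Here we treat the discrete queue over an infinite horizon, and the constant is optimal among all policies.

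Several ideas are borrowed. Writing regret as a sum of optimality gaps is standard (Burnetas and Katehakis 1997). Zellner (1986) studied the shift of an estimate under linear-exponential loss, and Grossglauser and Tse (1999) showed that certainty equivalence can fail in measurement-based admission control. Our lower bounds adapt the change of measure of Lai and Robbins (1985) and the coding argument of Rissanen (1984).

**Outline of paper:** Section 2 gives the model, the algorithm and the main results. Section 3 contains a regret identity and estimation bounds. Sections 4, 5 and 6 treat overload, critical load and underload. Section 7 concludes.

## 2. The learning problem and the main results

### 2.1. The model with known parameters

We choose units of money and time so that
$$C=1,\qquad \lambda+\mu=1 .$$
To return to general units, replace $R$ by $(\lambda+\mu)R/C$ and multiply the regret by $C/(\lambda+\mu)$. Put $\eta=\ln\rho$ and $L=\ln R$. For real $x$, define
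$$V(x)=\frac1\mu\sum_{j\ge0}\rho^j(x-j)^+ .$$
This is Naor's function, interpolated linearly between the integers. It is convex and vanishes for $x\le0$. Let $\gamma$ solve $V(\gamma)=R$, and let $d$ be the distance from $\gamma$ to the nearest integer. The threshold $\bar K=\lfloor\gamma\rfloor$ is optimal, and it is the only optimal threshold when $d>0$.

### 2.2. The learning system and the regret

Both systems start empty and are driven by one Poisson process of rate $1$. Each of its *events* is, independently, an arrival with probability $\lambda$ or a potential service with probability $\mu$. A policy may use past arrivals, past departures and private randomization. The genie-aided system, marked by a bar, uses the threshold $\bar K$.

Let $Q(t)$ be the queue-length and $N_{\rm join}(t)$ the number of admissions by time $t$. As in Cohen et al. (2024), the regret is
$$G(T)=\mathbb E\Big[R\bar N_{\rm join}(T)-\int_0^T\bar Q\,dt\Big]-\mathbb E\Big[RN_{\rm join}(T)-\int_0^TQ\,dt\Big].$$
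When $d>0$, the *total regret* $\mathcal G=\lim_{T\to\infty}G(T)\in[0,\infty]$ exists for every policy (Proposition 3.1).

### 2.3. The learning algorithm

Call an event *busy* if the system is non-empty just before it. The dispatcher sees all busy events. Among the first $n$ of them, let $A=A_n$ be the number of arrivals, admitted or not, and let $D=n-A$. Let $B=B_n$ be the server's total busy time up to the $n$th busy event. We estimate $\rho^j/\mu$ and $V$ by
$$u_j=\frac{B}{D+1}\prod_{i=0}^{j-1}\frac{A-i}{D+2+i},\qquad \hat V(x)=\sum_{j\ge0}u_j(x-j)^+ .$$
Note that $u_j=0$ for $j>A$. Let $\hat\gamma$ solve $\hat V(\hat\gamma)=R$.

> **Algorithm 1.** Set $n_1=1$, $m_k=\big\lceil n_k/\sqrt{\ln(n_k+3)}\big\rceil$ and $n_{k+1}=n_k+m_k$.
> 1. Admit every customer who finds the system empty. If the first busy event is an arrival, admit it too.
> 2. After busy event $n_k$, compute $\hat\gamma$ and set $K(k)=\max\{1,\lfloor\hat\gamma\rfloor\}$.
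> 3. Use the threshold $K(k)$ in batch $k$, which consists of busy events $n_k+1,\dots,n_{k+1}$.

In general units the algorithm solves $\hat V(\hat\gamma)=R/C$. Its decisions do not depend on the unit of time, so it does not need to know $\lambda+\mu$.

### 2.4. Main results: the size of the total regret

Let $I$ be a compact interval. *Overload* means $\eta\in I\subset(0,\infty)$. *Underload* means $\eta\in I\subset(-\infty,0)$. *Critical load* means $\eta=\theta/\sqrt R$ with $\theta\in I$.

Define $z=z(\theta)>0$ by
$$F(\theta,z):=\int_0^ze^{\theta t}(z-t)\,dt=\tfrac12 .$$
The function $z$ is smooth and $z'<0$. Set
$$\varphi(\theta)=\Big(\int_0^{z(\theta)}e^{-\theta t}dt\Big)^{-1},\qquad a(\theta)=2\varphi(\theta)z'(\theta)^2,\qquad b(\eta)=\frac1{2\lambda\mu\eta^3}.$$
For example, $z(0)=1$, $z'(0)=-1/6$ and $a(0)=1/18$.

**Theorem 2.1.** *Algorithm 1 has finite total regret whenever $\gamma>1$ and $d>0$. As $R\to\infty$, the following hold uniformly on $I$.*

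1. *In overload, $\mathcal G\le b(\eta)L^2\big(\ln L+O(\sqrt{\ln L}+1/d)\big)$.*
2. *At critical load, $\mathcal G\le a(\theta)R^{3/2}\big(L+O(\sqrt L+1/d)\big)$.*
3. *In underload, $\mathcal G=O(R^{-s})$ for some $s>0$, provided $d\ge1/R$.*

**Theorem 2.2.** *Fix $\epsilon>0$. For each $R$ take any policy, which may depend on $R$, $I$ and $\lambda+\mu$. As $R\to\infty$, the Lebesgue measure of each of the following sets tends to zero:*

1. *in overload, $\{\eta\in I:\mathcal G\le(1-\epsilon)b(\eta)L^2\ln L\}$;*
2. *at critical load, $\{\theta\in I:\mathcal G\le(1-\epsilon)a(\theta)R^{3/2}L\}$.*

**Corollary 2.1.** *Under Algorithm 1, the following limits hold in Lebesgue measure on $I$: $\mathcal G/(L^2\ln L)\to b$ in overload, $\mathcal G/(R^{3/2}L)\to a$ at critical load, and $\mathcal G\to0$ in underload.*

*Proof.* Implicit differentiation gives $-d\gamma/d\eta=\partial_\eta V/\partial_xV$ wherever $d>0$. The numerator and denominator have orders $(LR,\,R)$ in overload, $(R^{3/2},\sqrt R)$ at critical load, and $(R,\,1)$ in underload. In each case the derivative of $\gamma$ in the parameter ranging over $I$ is negative and of order $\gamma$. Hence $\{d<t\}$ has measure $O(t)$, and the two theorems apply. ∎

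## 3. Preliminary results

From now on $R$ is large unless stated otherwise. The letter $c$ denotes a positive constant that may change between occurrences. It depends only on $I$, as do the constants in $O(\cdot)$ and $\asymp$. In a sum over decisions, $q$ is the queue-length seen by the arriving customer.

**Proposition 3.1.** *If $d>0$, then for every policy $G(T)$ converges to*
$$\mathcal G=\mathbb E\Big[\sum_{\rm rejections}V(\gamma-q-1)+\int_0^\infty(Q(t)-\gamma)^+dt\Big].\tag{3.1}$$
*Moreover,*
$$\mathcal G\le\mathbb E\Big[\sum_{\rm rejections}V(\gamma-q-1)+\sum_{\rm admissions}\frac{(q+1-\gamma)^+}{\mu}\Big].\tag{3.2}$$

*Proof.* Let $\Gamma(T)$ be the right side of (3.1) restricted to $[0,T]$. Let $h(q)=\sum_{i=0}^{q-1}V(\gamma-i-1)$, a bounded function. Let $\Pi(t)$ be the profit when rewards are counted at departures.

We have $V(\gamma)=R$ and $\mu V(x)-\lambda V(x-1)=x^+$. So, if arrivals are admitted, the drift of $\Pi+h(Q)$ in any state $q\ge0$ is
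$$-q+\mu\big(R-V(\gamma-q)\big)+\lambda V(\gamma-q-1)=\mu R-\gamma-(q-\gamma)^+ .$$
Each rejection removes a jump of size $V(\gamma-q-1)$. Thus $\mathbb E[\Pi(T)+h(Q(T))]=(\mu R-\gamma)T-\Gamma(T)$, and $\Gamma\equiv0$ for the genie.

Put $y(T)=\mathbb E(Q(T)-\gamma)^+$ and $\tilde h(q)=h(q)-R\min(q,\gamma)$. Then
$$G(T)=\Gamma(T)-Ry(T)+\mathbb E\big[\tilde h(Q(T))-\tilde h(\bar Q(T))\big].$$
The function $y$ is $1$-Lipschitz and $y(0)=0$, so $\Gamma(T)\ge y(T)^2/2$. Hence $G(T)\to\infty$ if $\Gamma(\infty)=\infty$.

If $\Gamma(\infty)<\infty$, then $y$ is integrable and Lipschitz, so $y(T)\to0$. Each decision that disagrees with the threshold $\bar K$ adds at least $d$ in expectation to (3.1) before the next event. There are therefore finitely many such decisions. After the last one, a long run of potential services empties both queues, and they agree from then on. Bounded convergence gives (3.1).

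Finally, departures from level $q+1$ occur at rate $\mu$ and never outnumber admissions at level $q$. This gives (3.2). ∎

We call the summands in (3.2) *charges*. At ties, which form a null set, we define $\mathcal G$ by (3.1).

**Remark 3.1.** Fix $\rho\ne1$. The algorithm of Cohen et al. (2024), with a fixed exploration length, rejects at a bounded queue-length with probability bounded below. By (3.1), its total regret is $\Omega(R)$.

Now run Algorithm 1 with the plug-in values $u_j=BA^j/(D+1)^{j+1}$. Take a batch boundary $n\in[2L/\ln L,\,4L/\ln L]$. With probability $R^{-o(1)}$, the first $n+1$ busy events are arrivals and $B_n\ge1$. Then $\hat V(n+1)\ge n^n>R$, so one of these arrivals is rejected. This costs at least $V(\gamma-n-2)=R^{1-o(1)}$, and so $\mathcal G\ge R^{1-o(1)}$.

### 3.1. Sample estimation

By the strong Markov property, $A_n$ is binomial$(n,\lambda)$ and $B_n$ is an independent sum of $n$ unit exponentials. Put
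$$e_n=|A_n/n-\lambda|+|B_n/n-1|+1/n .$$
Bernstein's inequality gives
$$\mathbb P[e_n>t]\le c\exp(-n\min(t,t^2)/c).\tag{3.3}$$
Let $Y_j=\mu\rho^{-j}u_j$. Then $\hat V(x)/V(x)$ is a weighted average of the $Y_j$ with $j<x$.

**Lemma 3.1.** *For $n\ge1$, we have $\mathbb EY_j\le1$ and $\mathbb E\max_{j\le J}Y_j\le1+cJ/\sqrt n$.*

*Proof.* Let $p_n$ be the binomial$(n,\lambda)$ mass function. Cancelling factorials gives
$$Y_j=\frac B{n+1}\cdot\frac{p_{n+1}(A-j)}{p_n(A)} .$$
Hence $\mathbb EY_j\le\sum_ip_{n+1}(i-j)\le1$. For integer $J$, unimodality gives
$$\sum_{i\in\mathbb Z}\max_{0\le j\le J}p_{n+1}(i-j)=1+J\max p_{n+1}.$$
Since $\max p_{n+1}\le c/\sqrt n$, the second claim follows. ∎

**Lemma 3.2.** *There is $\delta_0>0$ such that, if $e_n\le\delta_0$ and $j\le\delta_0n$, then*
$$\ln Y_j=j\xi-\frac{j^2}{2\lambda\mu n}+O\Big(e_n+\frac jn+\frac{e_nj^2}n+\frac{j^3}{n^2}\Big),$$
*where $\xi=\ln(A/D)-\eta=(A/n-\lambda)/(\lambda\mu)+O(e_n^2)$.*

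*Proof.* Expand the logarithms in
$$\ln Y_j=\ln\frac{\mu B}{D+1}+j\xi+\sum_{i<j}\Big[\ln\Big(1-\frac iA\Big)-\ln\Big(1+\frac{i+2}D\Big)\Big],$$
and use $1/A+1/D=(1+O(e_n))/(\lambda\mu n)$. ∎

In particular, suppose $e_n\le\delta_0$ and $1\le\gamma\le\delta_0n/2$. Then
$$e^{-\zeta}V\le\hat V\le e^{\zeta}V\ \text{ on }[0,2\gamma],\qquad\text{where }\zeta=c(\gamma e_n+\gamma^2/n).\tag{3.4}$$
Convexity gives $V(tx)\ge tV(x)$ for $t\ge1$. Therefore
$$e^{-\zeta}\gamma\le\hat\gamma\le e^\zeta\gamma\qquad\text{if }\zeta\le\ln2.\tag{3.5}$$

### 3.2. Queue-lengths and batches

Let $X_n$ be the queue-length just before busy event $n+1$, so that $X_0=1$. A departure sends $X$ to $\max(X-1,1)$, and an admission sends it to $X+1$. Comparing with the queue that admits everyone shows that $X_n-1$ is stochastically smaller than $\max_{0\le i\le n}(2A_i-i)$. Thus
$$X_n\le n+1,\qquad\|X_n\|_2\le1+2\sqrt n+n|\lambda-\mu|,\qquad\mathbb P[X_n>i]\le\rho^i\ \text{ if }\rho<1.\tag{3.6}$$

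Write $x=|\hat\gamma-\gamma|$ for the error at the start of a batch. Every charge in the batch is at most $V(x)$, and all its charges vanish if $x<d$. Since $m_k\le n_k$, the total charge of batch $k$ never exceeds $cn_k(R+n_k)$.

For fixed $R$ with $\gamma>1$ and $d>0$, (3.3) and (3.5) show that $\mathbb P[x\ge d]$ decays exponentially in $n_k$. This proves the first assertion of Theorem 2.1.

We have $m_k/n_k\asymp(\ln(n_k+3))^{-1/2}$, so any interval $[N,2N)$ contains $O(\sqrt{\ln(N+3)})$ batch boundaries. For $N\ge3$, it follows that
$$\sum_{N\le n_k<N^2}\frac{m_k}{n_k}\le\ln N+O(\sqrt{\ln N}),\qquad\sum_k\min\Big(\sqrt{\frac{n_k}N},\frac N{n_k}\Big)=O(\sqrt{\ln N}).\tag{3.7}$$
Sums of $m_kn_k^{-s}$ are comparable with sums of $n^{-s}$. Splitting at $n=N^2/d^2$ gives
$$\sum_km_k\min(\sigma_k,\sigma_k^4/d^3)=O(N^2/d),\qquad\text{where }\sigma_k=N/\sqrt{n_k}.\tag{3.8}$$

### 3.3. General policies

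For the lower bounds, let $Q_n$ be the queue-length after the $n$th event, busy or not. Inter-event times have mean $1$, so (3.1) becomes
$$\mathcal G=\mathbb E\sum_{\rm rejections}V(\gamma-q-1)+\sum_n\mathbb E(Q_n-\gamma)^+ .\tag{3.9}$$
The event times and the private randomization are independent of the event types, and their law does not depend on the load. Likelihood ratios therefore involve only the types. Each partial sum in (3.9) is continuous in the load, so $\mathcal G$ is lower semicontinuous. The sets in Theorem 2.2 are thus compact.

## 4. Overloaded case

Here $V(t)\asymp\rho^t$ for $t\ge1$. For all $t>0$, we have $V(t)\le c\min(t,1)\rho^t$, and the left derivative of $V$ is at least $\rho^{t-1}$. Consequently
$$\gamma=L/\eta+O(1),\qquad V(t+y)\ge e^{y/c}V(t)\quad(t,y\ge0).\tag{4.1}$$
The margin by which the threshold should exceed $\gamma$ after $n$ events turns out to be
$$f(n)=\frac{\gamma^2}{2\lambda\mu\eta\,n}.$$
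Let $M$ be a sufficiently large constant.

### 4.1. Regret accumulated in each batch

**Lemma 4.1.** *The expected rejection charges of batch $k$ are at most $cm_k(1+L/\sqrt{n_k})$.*

*Proof.* Write $K=K(k)$. A rejection is charged at most $V(\gamma-K-1)$, so assume $K+1<\gamma$. Since $K+1>\hat\gamma$,
$$R<\hat V(K+1)\le V(K+1)\max_{j\le\gamma}Y_j .$$
Also $V(\gamma-K-1)V(K+1)\le c\rho^\gamma\le cR$. The charge is therefore at most $c\max_{j\le\gamma}Y_j$, and Lemma 3.1 applies. ∎

**Lemma 4.2.** *If $n=n_k\ge ML$ and $e_n\le1/M$, then $K(k)\le2\gamma+1$ and*
$$K(k)-\gamma\le f(n)+c(1+\gamma e_n+\gamma^3/n^2).$$

*Proof.* Let $j=\gamma+y$ be an integer with $0\le y\le\gamma$. Then $j^2\le\gamma^2+3\gamma y$. Lemma 3.2 and (4.1) give
$$\eta^{-1}\ln(u_j/R)\ge y(1-c\gamma/n)-f(n)-c(1+\gamma e_n+\gamma^3/n^2).$$
The right side is non-negative once $y\ge y_0$, for some $y_0=f(n)+O(1+\gamma e_n+\gamma^3/n^2)$. For large $M$ we have $y_0\le\gamma-1$. Take $j=\lceil\gamma+y_0\rceil$. Then $\hat V(j+1)\ge u_j\ge R$, so $\hat\gamma\le j+1$. ∎

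### 4.2. Proof of Theorem 2.1(1)

*Batches with $n_k<L^2$.* By Lemma 4.1, their rejections contribute $O(L^2)$. By (3.6), admissions in the batches with $n_k<ML$ also contribute $O(L^2)$.

Consider admissions in the batches with $ML\le n_k<L^2$. By (3.3), the hypothesis of Lemma 4.2 holds in all of them, except with probability $O(R^{-1/c})$. On the exceptional event the admission charges are $O(L^4)$, so its contribution is negligible. The error terms in Lemma 4.2 contribute at most
$$c\sum_{ML\le n\le2L^2}\big(1+L/\sqrt n+L^3/n^2\big)=O(L^2).$$

The expected number of admissions at the busy events of batch $k$ is at most $\mu m_k+\mathbb E[X_{n_{k+1}}-X_{n_k}]$. Lemma 4.2 gives $\mathbb EX_n=O(L)$ throughout these batches. Moreover, $f(n_k)$ is decreasing and is $O(L)$. Summation by parts and (3.7) bound the remaining contribution by
$$\sum_{ML\le n_k<L^2}m_kf(n_k)+O(L^2)\le b(\eta)L^2\big(\ln L+O(\sqrt{\ln L})\big).$$

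*Batches with $n=n_k\ge L^2$.* The events $\{e_n>1/M\}$ contribute at most $\sum_{n\ge L^2}cn(R+n)e^{-n/c}=o(1)$. Otherwise, (3.4) and (4.1) give
$$x\le c\zeta\le c\sigma(1+\sqrt n\,e_n),\qquad\sigma=L/\sqrt n\le1 .$$
Now use $V(x)\le cx\rho^x$, the inequality $\mathbf 1_{x\ge d}\le\min(1,x^3/d^3)$, and the Gaussian part of (3.3). They give
$$\mathbb E\big[V(x)\mathbf 1_{x\ge d};\,e_n\le1/M\big]\le c\min(\sigma,\sigma^4/d^3).$$
By (3.8), these batches contribute $O(L^2/d)$. ∎

### 4.3. Proof of Theorem 2.2(1)

We need a load with small regret that has other such loads to its left at nearly every scale.

**Lemma 4.3.** *Let $\mathcal S\subset I$ be compact with measure at least $\kappa>0$, and let $0<\delta<1$. There is $\eta\in\mathcal S$ with the following property. As $s$ runs through any geometric progression of ratio $1+\delta$ in $(0,\frac12]$, the number of intervals $[\eta-(1+\delta)s,\eta-s]$ that miss $\mathcal S$ is bounded in terms of $\kappa$, $\delta$ and $I$.*

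*Proof.* Put $\beta=\sqrt{1+\delta}-1$. Call $(\eta,s)\in\mathcal S\times(0,1]$ *empty* if $[\eta-(1+\beta)s,\eta-s]$ misses $\mathcal S$. Let $I'$ be $I$ extended by $2$ to the left.

For an empty pair, $\eta-s$ lies in a component $U$ of $I'\setminus\mathcal S$ with $|U|\ge\beta s$. Given $s$ and $U$, the point $\eta$ lies in $(U+s)\setminus U$, which has measure $\min(s,|U|)$. Hence
$$\iint_{\rm empty}d\eta\,\frac{ds}s\le\sum_U\int_0^{|U|/\beta}\min(s,|U|)\frac{ds}s\le|I'|\big(1+\ln(1/\beta)\big).$$
Choose $\eta\in\mathcal S$ whose integral in $s$ is at most $1/\kappa$ times this bound. If $[\eta-(1+\delta)s,\eta-s]$ misses $\mathcal S$, then $(\eta,s')$ is empty for all $s'\in[s,(1+\beta)s]$. These ranges are disjoint, and each adds $\ln(1+\beta)$ to the integral. ∎

Suppose that the set $\mathcal S$ in Theorem 2.2(1) has measure at least $\kappa>0$ along a sequence $R\to\infty$. Fix $\delta<\min(1/10,\epsilon/6)$ and take $\eta$ from Lemma 4.3.

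Consider the powers $t$ of $1+\delta$ in $[L\ln L,\ L^2/\ln^2L]$. There are $(1+o(1))\ln L/\ln(1+\delta)$ of them. Put $s=\gamma/(\lambda\mu t)$ and $f=f(t)$. Uniformly in $t$, we have $s\to0$ and $f\ge(\ln^2L)/c$. For all but boundedly many $t$, there is $\eta'\in\mathcal S$ with $s\le\eta-\eta'\le(1+\delta)s$. Fix such a $t$.

*Step 1: low rejections are unlikely.* Put $y=\gamma+(1-4\delta)f$ and $N=\lfloor(1+\delta)t\rfloor$. Let $H$ be the event that an arrival with event index in $(t,N]$ is rejected at a queue-length at most $y$.

By (4.1), the value $\gamma'$ corresponding to $\eta'$ satisfies
$$\gamma'-\gamma\ge\gamma s/\eta-O(1)=2f-O(1).$$
Under $\eta'$, the rejection in $H$ costs at least $V((1+4\delta)f-O(1))$. The total regret at $\eta'$ is at most $L^3$, so
$$\mathbb P_{\eta'}[H]\le\exp\big(-(1+4\delta-o(1))\eta f\big).$$

Let $\Lambda$ be the log-likelihood ratio of $\eta$ to $\eta'$ for the first $N$ events. Under $\eta$, its variance is $N\lambda\mu(\eta-\eta')^2=O(f)$. Its mean is
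$$(\tfrac12+o(1))N\lambda\mu(\eta-\eta')^2\le\big((1+\delta)^3+o(1)\big)\eta f .$$
Take $w=(1+\frac72\delta)\eta f$, and note that $(1+\delta)^3<1+\frac72\delta$. Chebyshev's inequality gives
$$\mathbb P_\eta[H]\le e^w\,\mathbb P_{\eta'}[H]+\mathbb P_\eta[\Lambda>w]=o(1).$$

*Step 2: the queue stays above $\gamma$.* Let $S_n$ be the number of arrivals minus the number of potential services among the first $n$ events. Take $(1+\delta^2)t\le n\le N$ and work outside $H$.

If there is no rejection in $(t,n]$, then $Q_n\ge S_n-S_{\lfloor t\rfloor}$. This increment exceeds $y=O(L)$ with probability $1-o(1)$, since $\delta^2t/L\to\infty$.

Otherwise, $Q_n\ge y+S_n-S_i$, where $i$ is the index of the last rejection. The gambler's ruin bound gives $\mathbb P[\min_{i\le n}(S_n-S_i)\le-\delta f]\le\rho^{-\delta f}$. Combining the two cases,
$$\mathbb E_\eta(Q_n-\gamma)^+\ge(1-5\delta-o(1))f .$$

*Step 3: summation.* Each usable $t$ supplies $(\delta-\delta^2)t-O(1)$ indices $n$, and different values of $t$ supply different indices. Since $tf(t)=(1+o(1))b(\eta)L^2$ and $\ln(1+\delta)\le\delta$, (3.9) gives
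$$\mathcal G\ge(1-6\delta-o(1))\,b(\eta)L^2\ln L .$$
This contradicts $\eta\in\mathcal S$. ∎

## 5. Critically loaded case

Here $\lambda$ and $\mu$ equal $\frac12+O(R^{-1/2})$, and $\rho^j\asymp1$ for $j=O(\sqrt R)$. A Riemann sum gives $V(t)=2RF(\theta,t/\sqrt R)+O(\sqrt R)$ for $0\le t=O(\sqrt R)$. Hence
$$\gamma=\sqrt R\,z(\theta)+O(1).\tag{5.1}$$

### 5.1. Regret accumulated in each batch

Write $n=n_k$, $m=m_k$ and $K=K(k)$. Call batch $k$ *good* if $n\ge MR$ and $e_n\le1/(M\sqrt R)$. Choose the constant $M$ so large that $\zeta\le\ln(3/2)$ in good batches.

**Lemma 5.1.** *The batches that are not good have expected total charge $O(R^{3/2}\sqrt L)$.*

*Proof.* Condition on the history at the start of batch $k$. While $X>K$, an average of $\rho$ arrivals are rejected at each level. This accounts for at most $\rho X_n$ rejections.

Once $X\le K$, the drift of $X^2$ would be at most $2+2|\lambda-\mu|K$ if arrivals were admitted. Each rejection removes a jump of $2K+1$, and this stage starts from $X=\min(X_n,K)$. The conditional expected number of rejections in the batch is therefore at most
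$$c\big(X_n+m/K+m/\sqrt R\big).$$
For integers $i\le\gamma$, Lemma 3.1 and Markov's inequality give
$$\mathbb P[K<i]\le\mathbb P[\hat V(i)>R]\le V(i)/R\le ci^2/R .$$
It follows that $\|1/K\|_{3/2}\le c/\sqrt R$.

A rejection is charged at most $R$, and an admission at most $cX$. By (3.6), the conditional expected charge of the batch has $L^{3/2}$-norm at most $c(R+n)(\sqrt n+n/\sqrt R)$. By (3.3), the batch fails to be good with probability at most $ce^{-n/(cR)}$. Hölder's inequality bounds its contribution by $cR^{3/2}\min(\sqrt{n/R},R/n)$. Now apply (3.7). ∎

**Lemma 5.2.** *Given the history at its start, a good batch has expected charge at most*
$$(m+cR)\,\frac{\varphi(\theta)}{\sqrt R}\Big(1+\frac{c(x+1)}{\sqrt R}\Big)\Big(x+\frac{x^2}2\Big)\mathbf 1_{x\ge d}.$$

*Proof.* By (3.5), $K\asymp\sqrt R$. The chain on $\{1,\dots,K\}$ has stationary law $\pi(q)\propto\rho^q$. For $|q-\gamma|\le x+1$,
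$$\pi(q)=\frac{\varphi(\theta)}{\sqrt R}\Big(1+O\Big(\frac{x+1}{\sqrt R}\Big)\Big).$$
The stationary mean charge per event is
$$\ell=\lambda\pi(K)V(\gamma-K-1)+\rho\sum_{q<K}\pi(q)(q+1-\gamma)^+ .$$
At most one of the two terms is non-zero. Since $\sum_{j\ge0}(x-j)^+\le x+x^2/2$, the quantity $\ell$ is at most the factor multiplying $m+cR$ in the statement.

Start the chain at any $q\le K$, run it for $m$ steps, and continue until it is back at $q$. By the renewal-reward theorem, the expected charge of this cycle is $\ell$ times its expected length. That length is $m+O(R)$, because $\pi\asymp1/K$ makes all mean hitting times $O(K^2)$.

If the batch starts above $K$, the descent to $K$ adds at most $\rho\gamma V(x)\mathbf 1_{x\ge d}\le c\sqrt R(x+x^2)\mathbf 1_{x\ge d}$. This is absorbed by increasing $c$. ∎

### 5.2. Proof of Theorem 2.1(2)

Put $\sigma=R/\sqrt n$. In a good batch, (3.5) gives $x\le c\sigma(1+\sqrt n\,e_n)$. Hence $\mathbb E[x^i;\text{good}]=O(\sigma^i)$ for each fixed $i$.

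For $n\ge R^2$ we have $m\ge R$ and $\sigma\le1$. Lemma 5.2 bounds the contribution of the batch by $cmR^{-1/2}\min(\sigma,\sigma^4/d^3)$. By (3.8), these terms sum to $O(R^{3/2}/d)$.

Now let $MR\le n<R^2$, so that $1\le\sigma\le\sqrt R$. In a good batch, Lemma 3.2 gives $\ln Y_j=j\xi+O(R^{-1/2}+R/n)$ for $j\le2\gamma$. Therefore, on $[0,2\gamma]$,
$$\hat V(t)=2RF(\theta+\sqrt R\,\xi,\ t/\sqrt R)+O(\sqrt R+R^2/n).$$
Solving $\hat V(\hat\gamma)=R$ and expanding $z$ yields
$$\hat\gamma-\gamma=Rz'(\theta)\frac{A/n-\lambda}{\lambda\mu}+O\big(1+R^{3/2}/n+R^{3/2}e_n^2\big).$$
Since $\lambda\mu=\frac14+O(1/R)$, it follows that
$$\mathbb E[x^2/2;\text{good}]\le2z'(\theta)^2\sigma^2+O(\sigma+\sigma^3/\sqrt R).$$
By Lemma 5.2, the batch contributes at most
$$(m+cR)\Big(\frac{a(\theta)R^{3/2}}n+O\Big(\sqrt{\frac Rn}+\frac{R^2}{n^{3/2}}\Big)\Big).$$
By (3.7), the terms with the factor $m$ sum to at most $a(\theta)R^{3/2}(L+O(\sqrt L))$. Each term with the factor $cR$ is $O(R^{5/2}/n)$, so these sum to $O(R^{3/2}\sqrt L)$. Lemma 5.1 completes the proof. ∎

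### 5.3. Proof of Theorem 2.2(2)

We use the queue-lengths at which a policy rejects to predict future events, and then bound the quality of any predictor.

Fix a small $\delta>0$. It suffices to treat a subinterval $J\subset I$ of length at most $\delta$. On $J$, the functions $z'$, $\varphi$ and $a$ vary by factors $1+O(\delta)$. Let $K=\lceil\max_J\gamma\rceil$, so that $K-\gamma=O(\delta\sqrt R)$.

*Step 1: we may assume $Q_n\le K$.* Run a second queue $Q'$ on the same events, admitting an arrival at event $n+1$ exactly when $Q'_n<\min(Q_{n+1},K)$. Then $Q'\le\min(Q,K)$. If $Q'$ rejects below $K$, then $Q$ rejects at the same level. Rejections at $K$ cost nothing. So the right side of (3.9) does not increase for any $\theta\in J$.

*Step 2: each rejection estimates $\theta$.* Let $w(q)=((q-\gamma)^+)^2$ and $\Phi(q)=\sum_{i<q}w(i)$. If arrivals are admitted, the drift of $\Phi(Q_n)$ at $q\le K$ is
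$$\lambda w(q)-\mu w(q-1)\le(1+O(\delta))(q-\gamma)^+ .$$
Since $\Phi\ge0=\Phi(0)$, we obtain $\mathbb E\sum_{\rm rejections}w(q)\le(1+O(\delta))\sum_n\mathbb E(Q_n-\gamma)^+$. Thus
$$\mathcal G\ge(1-O(\delta))\,\mathbb E\sum_{\rm rejections}\big[w(q)+V(\gamma-q-1)\big].\tag{5.2}$$

Let $Z(q)$ be the point of $J$ at which $\sqrt R\,z(\cdot)$ is closest to $q$. Put $y=\sqrt R\,|z(Z(q))-z(\theta)|$. Then $y=O(\delta\sqrt R)$, and $|q-\gamma|\ge y-O(1)$ by (5.1). The function $V$ is non-decreasing, and $V(t)\ge(1-O(\delta))t^2$ for $0\le t=O(\delta\sqrt R)$. Consequently
$$w(q)+V(\gamma-q-1)\ge(1-O(\delta))Rz'(\theta)^2(Z(q)-\theta)^2-c/\delta.\tag{5.3}$$

*Step 3: rejections are frequent.* Let $\omega(q)=\lambda^{-1}\sum_{i=0}^q\rho^{-i}$ and $\Psi(q)=\sum_{i=0}^{q-1}\omega(i)$. We have $\lambda\omega(q)-\mu\omega(q-1)=1$, with $\omega(-1)=0$. Hence
$$\Psi(Q_n)+\sum_{\text{rejections up to }n}\omega(q)-n$$
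is a martingale. Its increments are $O(\sqrt R)$. Also $\Psi(K)=O(R)$ and $\omega(K)=(1+O(\delta))\,2\sqrt R/\varphi(\theta)$.

Take $\lfloor R^2/m\rfloor$ consecutive blocks of $m=\lceil M_\delta R\rceil$ events, with $M_\delta$ large. Call a block *full* if it contains at least
$$r=\Big\lfloor\frac{(1-\delta)m}{\max_J\omega(K)}\Big\rfloor=(1+O(\delta))\frac{m\varphi(\theta)}{2\sqrt R}$$
rejections. By Chebyshev's inequality, each block is full with conditional probability at least $1-\delta$, given the past.

For a full block $k$, let $Z_k$ be the average of $Z(q)$ over its first $r$ rejections. Keep only these rejections in (5.2); there are $O(R^{3/2})$ of them in all. By (5.3) and convexity,
$$\mathcal G\ge(1-O(\delta))\frac{a(\theta)m\sqrt R}4\sum_k\mathbb E\big[(Z_k-\theta)^2;\,k\text{ full}\big]-O(R^{3/2}/\delta).\tag{5.4}$$

*Step 4: a predictor.* Let $\tilde\theta_k=Z_i$, where $i$ is the last full block before $k$. If there is none, let $\tilde\theta_k$ be a fixed point of $J$. Given the history at its creation, each value stays in use for at most $1/(1-\delta)$ blocks on average. So
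$$\sum_k\mathbb E(\tilde\theta_k-\theta)^2\le\frac1{1-\delta}\Big(\delta^2+\sum_k\mathbb E\big[(Z_k-\theta)^2;\,k\text{ full}\big]\Big).$$

Let $\tilde{\mathbb P}$ be the law under which the event types in block $k$ are drawn with parameter $\tilde\theta_k$. This law does not depend on $\theta$. The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their log-odds. Over all the blocks, the chain rule and (5.4) give
$$\mathrm{KL}(\mathbb P_\theta\|\tilde{\mathbb P})\le\frac m{8R}\sum_k\mathbb E(\tilde\theta_k-\theta)^2\le(1+O(\delta))\frac{\mathcal G}{2a(\theta)R^{3/2}}+O_\delta(1).$$
For small $\delta$ and large $R$, every $\theta\in J$ that belongs to the set of Theorem 2.2(2) therefore satisfies
$$\mathrm{KL}(\mathbb P_\theta\|\tilde{\mathbb P})\le(1-\epsilon/2)L/2.\tag{5.5}$$

*Step 5: counting.* Suppose these $\theta$ have measure at least $\kappa>0$ along a sequence $R\to\infty$. Put $\Delta=L/\sqrt R$. Among them choose at least $\kappa/(2\Delta)$ points $\theta_i$ at mutual distance at least $\Delta$.

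Let $E_i$ be the event that the fraction of arrivals in the blocks is strictly within $\Delta/(10\sqrt R)$ of $\lambda(\theta_i)$. These events are disjoint, since $d\lambda/d\theta\sim1/(4\sqrt R)$. The blocks contain $(1-o(1))R^2$ events, so Chebyshev's inequality gives $\mathbb P_{\theta_i}[E_i]=1-O(L^{-2})$.

For some $i$ we have $\tilde{\mathbb P}[E_i]\le2\Delta/\kappa$. By the data-processing inequality,
$$\mathrm{KL}(\mathbb P_{\theta_i}\|\tilde{\mathbb P})\ge\mathbb P_{\theta_i}[E_i]\ln\frac\kappa{2\Delta}-\ln2=(1-o(1))L/2 .$$
This contradicts (5.5). ∎

## 6. Underloaded case

*Proof of Theorem 2.1(3).* Here $t/\mu\le V(t)\le t/(\mu-\lambda)$ for $t\ge0$, so $\gamma\asymp R$.

Suppose $n=n_k\ge R^7$ and $e_n\le1/(MR^3)$, with $M$ a large constant. Then (3.5) gives $x<1/R\le d$, and the batch has no charge. By (3.3), the batches with $n_k\ge R^7$ contribute $O(e^{-R/c})$.

For the earlier batches, put $J=\lceil L^2\rceil$. By (3.6), decisions made at queue-lengths at least $J$ contribute $O(R^{14}\rho^{J})=O(1/R)$. Below $J$, admissions have no charge. A rejection below $J$ is charged at most $R$ and requires
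$$R<\hat V(J)\le J^2\max_ju_j.\tag{6.1}$$

If $A\le n/2$, then $u_j\le2B/n$ for all $j$. By (3.3), this case of (6.1) has probability at most $c\exp(-nR/(cJ^2))$.

If $A>n/2$, then
$$u_j\le B\binom n{A-j}\Big/\binom nA\le BU,\qquad\text{where }U=2^n\Big/\binom nA .$$
Choose $s\in(0,1)$ such that $\tau:=2^{1+s}\max_I\sqrt{\lambda\mu}<1$. Then
$$\mathbb E[U^{1+s};A>n/2]\le2^{(1+s)n}\sum_{i>n/2}\lambda^i\mu^{n-i}\le n\tau^n .$$
Since $B$ is independent of $A$, Markov's inequality bounds the probability of this case of (6.1) by $c(J^2/R)^{1+s}n^3\tau^n$.

Multiply both probabilities by $Rm_k\le Rn$ and sum over the batches. The result is $O(R^{-s}L^8)=O(R^{-s/2})$. ∎

## 7. Conclusions

We determined the size of the bounded regret in Naor's model for large rewards, with optimal constants at critical load and in overload. In both cases the leading term accumulates evenly on a logarithmic time scale: from $R$ to $R^2$ events at critical load, and from $\ln R$ to $\ln^2R$ events in overload. Accumulation stops when the threshold is known to within one customer.

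The results have three limitations. They do not cover the intermediate loads $R^{-1/2}\ll|\rho-1|\ll1$. We have not shown that the dependence on $1/d$ near ties is sharp. Finally, Algorithm 1 always admits to an empty system, so it is not suitable when $\bar K=0$, a case that does not arise for large $R$.

## References

- Adler S, Moharrami M, Subramanian V (2022) Learning to admit optimally in an M/M/k/k+N queueing system with unknown service rate. arXiv:2202.02419.
- Borgs C, Chayes JT, Doroudi S, Harchol-Balter M, Xu K (2014) The optimal admission threshold in observable queues with state dependent pricing. *Probab. Engrg. Inform. Sci.* 28(1).
- Burnetas AN, Katehakis MN (1997) Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* 22(1).
- Cohen A, Subramanian V, Zhang Y (2024) Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems* 14(1). arXiv:2212.11316.
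- Freund D, Lykouris T, Weng W (2023) Quantifying the cost of learning in queueing systems. *NeurIPS*. arXiv:2308.07817.
- Grossglauser M, Tse DNC (1999) A framework for robust measurement-based admission control. *IEEE/ACM Trans. Networking* 7(3).
- Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).
- Lee K (2026) From statistical risk to trading regret under transaction costs. arXiv:2612.17402.
- Naor P (1969) The regulation of queue size by levying tolls. *Econometrica* 37(1).
- Pang G, Yao D, Yin H (2026) Data-driven Brownian reflection control. arXiv:2609.03870.
- Rissanen J (1984) Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30(4).
- Singh S, Shekhar S, Subramanian VG (2026) Learning-based optimal admission control for Erlang-B queuing systems. *UAI*, PMLR 337.
- Weber L, Bušić A, Zhu J (2024) Reinforcement learning and regret bounds for admission control. *ICML*, PMLR 235.
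- Zellner A (1986) Bayesian estimation and prediction using asymmetric loss functions. *J. Amer. Statist. Assoc.* 81(394).
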